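# Normalized Cuts on Planar Graphs: Solving the Relaxation with Linear Grouping Constraints in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— The relaxation of Normalized Cuts with linear grouping constraints can be solved exactly through duality, but the matrices that arise are indefinite, and fast Laplacian solvers do not apply to them. We remove this obstacle for planar graphs, and more generally for graphs that exclude a fixed minor, with arbitrary non-negative weights. We prove that if a Laplacian plus a diagonal matrix on such a graph has $k$ negative eigenvalues, then deleting $O(k\log n)$ of its $n$ rows and columns leaves a positive semidefinite matrix. This is optimal for $k\le\sqrt n$. An algorithmic version solves the relaxation, with any number of hard labels and $m$ further linear constraints, to accuracy $\varepsilon$ in $n(m+1)^4\log^{O(1)}(n/(\varepsilon\zeta))$ arithmetic operations. Here $\zeta$ is a positive lower bound on the denominator of the objective, which is available once each class has a labeled pixel. The algorithm is randomized and needs no eigenvalue gap. On the same graphs it computes any fixed number of the smallest Laplacian eigenvalues in $n\log^{O(1)}(n/\varepsilon)$ operations.**

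## I. Image Segmentation

Graph based segmentation represents the pixels of an image by nodes and their similarities by edge weights. In the Normalized Cut method [18], the search for a good partition is relaxed to an eigenvalue problem. Prior knowledge can be added in the form of homogeneous linear constraints [22]. Eriksson, Olsson and Kahl [6] showed that the relaxation can still be solved exactly under arbitrary linear equality constraints, such as hard labels and prescribed areas. Much of their work concerns how to compute this solution for large images.

The known bounds for this computation are of two kinds. Iterative methods, for this problem and for the closely related trust region problem, need a number of steps that is polynomial in $1/\varepsilon$, in a condition number or in the inverse of an eigenvalue gap, see [5], [8], [23]. Even without constraints, the nearly linear time method of [20] for the second eigenvalue has a polynomial dependence on $1/\varepsilon$. Direct methods avoid this dependence. On planar graphs they use nested dissection [13], which takes $O(n^{3/2})$ operations per factorization. Fast matrix multiplication lowers the exponent, but is not known to bring it to one.

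Nearly linear time and high accuracy have been achieved together for positive definite matrices with non-positive off-diagonal entries, and for the smallest eigenvalue of such a matrix [1], [20]. Normalized Cuts lies outside this class. It asks for the second eigenvalue, and each general constraint can add one more negative eigenvalue to the Lagrangian.

The work described here starts from a difference between the constraints of [6]. A hard label deletes a row and a column, which preserves the structure that fast solvers need. A general linear constraint does not. We ask how many pixels must be fixed in order to remove the negative curvature that $k$ general constraints can remove. On planar graphs the answer is $O(k\log n)$, whatever the weights are (Theorem 1). Laplacians with deleted rows and columns have been studied in sampling theory [16] and in network control [17], but we know of no earlier bound of this kind.

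The second contribution is algorithmic. A somewhat larger set of pixels, with the same effect up to an error $\varepsilon$, can be found in nearly linear time for fixed $k$ (Theorem 2). This leads to nearly linear time, high accuracy algorithms for the relaxation of [6], for the smallest eigenvalues, and for linear systems with few negative eigenvalues (Theorem 3 and Corollaries 3 and 4).

All results require that the graph excludes a fixed minor. This covers 4-connected pixel grids, planar region adjacency graphs and meshes of bounded genus. It does not cover 8-connected or wider neighborhoods. We treat only the relaxed problem, and not the rounding of its solution.

### A. Problem Formulation

Let $W$ be a symmetric non-negative affinity matrix on $n\ge2$ pixels. Let $d$ be its vector of row sums, assumed positive and scaled so that $\max_i d_i=1$, and let $D=\mathrm{diag}(d)$. For a non-constant $z\in\{-1,1\}^n$ the Normalized Cut is

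$$N_{cut}(z)=\frac{z^T(D-W)z}{z^T\left(D-dd^T/1^Td\right)z}.\tag{1}$$

This quotient lies in $[0,2]$ for every non-constant real $z$. Up to a constant factor in the objective, the relaxation of [6] is

$$\min_z\ N_{cut}(z)\quad\text{s.t.}\quad z^Tz=n,\quad Cz=b,\quad z_i=l_i\ \ (i\in J).\tag{2}$$

We list the hard labels $l_i=\pm1$ separately, since their number is not restricted. The matrix $C$ has $m$ rows.

Fix an integer $h$. We call a real symmetric matrix $A$ *admissible* if its off-diagonal entries are non-positive and the graph of its non-zero off-diagonal entries has no $K_h$ minor. Planar graphs are covered by $h=5$. An admissible matrix has $O(n)$ non-zero entries, and its diagonal is arbitrary.

We write $\lambda_1(A)\le\lambda_2(A)\le\dots$ for the eigenvalues of $A$, and $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $A_X$ is obtained by deleting the rows and columns in $X$, and we then say that the pixels in $X$ are *pinned*. It is again admissible.

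Constants in $O(\cdot)$ depend only on $h$, and $\tilde O(\cdot)$ also hides a fixed power of $\log(n/\varepsilon)$, where $0<\varepsilon<1/2$. Running times count arithmetic operations on real numbers, including square roots and random samples.

## II. Crossing Paths and a Well-Connected Pixel

In this section we show that a graph with few small eigenvalues has a node that is well connected to the rest.

Consider a connected graph with no $K_h$ minor, a node set $V$ of size at most $n$, edge weights $a_e>0$ and a probability measure $\mu$ on $V$. For an edge $e=uv$ write $\nabla_ef=f(u)-f(v)$, and let

$$\mathcal E(f)=\sum_ea_e(\nabla_ef)^2,\qquad \mu(f^2)=\sum_u\mu(u)f(u)^2,\qquad Q(f)=\mathcal E(f)+\mu(f^2).\tag{3}$$

The form $Q$ is positive definite, and we use the same letter for its matrix. Until Corollary 1 we assume that

$$\mathcal E(f)-\mu(f^2)\ \text{ has at most $k$ negative eigenvalues},\qquad k\ge1.\tag{4}$$

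We start with a standard consequence of the decomposition theorem of Klein, Plotkin and Rao.

**Lemma 1:** There is a constant $\beta\ge1$, depending only on $h$, with the following property. Let edge lengths $\ell_e\ge0$, a measure $\omega$ on $V$ and a number $\Delta>0$ be given. Then there is a partition of $V$ into sets $S$ of diameter at most $\Delta$ in the shortest path metric, and there are functions $\theta_S:V\to[0,1]$ vanishing outside $S$, such that

$$\sum_S(\nabla_e\theta_S)^2\le\beta\ell_e^2/\Delta^2\quad\text{for every edge }e,\tag{5}$$

and such that the *cores* $\{\theta_S=1\}$ together carry at least half of $\omega$.

*Proof:* By [10], see also [7], there is a $\delta\in(0,1)$, depending only on $h$, and a random partition into sets of diameter at most $\Delta$ with the following property. For each node, the ball of radius $\delta\Delta$ around it lies in one set with probability at least $1/2$. Fix an outcome in which these nodes carry at least half of $\omega$. Put

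$$\theta_S(u)=\min\{1,\ \mathrm{dist}(u,V\setminus S)/(\delta\Delta)\}.$$

Then $|\nabla_e\theta_S|\le\ell_e/(\delta\Delta)$, and an edge meets at most two sets. Hence (5) holds with $\beta=2/\delta^2$. ∎

The next two lemmas adapt the duality between metrics and flows, and the crossing argument, that were used in [4], [9] to bound eigenvalues from above. Paths are simple and may consist of a single node.

**Lemma 2:** There is a random path $\gamma$, from a node $s$ to a node $t$, such that

$$\Pr[s=u]\le4\mu(u),\qquad\Pr[s=u,\ t=v]\le128k\,\mu(u)\mu(v)\tag{6}$$

for all $u,v$, and such that the loads $y_e=\Pr[e\in\gamma]$ satisfy $\sum_ey_e^2/a_e\le36\beta$.

*Proof:* Let $\Delta=6\sqrt\beta$. We first show that for any lengths with $\sum_ea_e\ell_e^2\le1$, some random path satisfies (6) and always has length at most $\Delta$.

Apply Lemma 1 with $\omega=\mu$, so that $\sum_S\mathcal E(\theta_S)\le1/36$. Call a core light if its measure is less than $1/(32k)$, and heavy otherwise.

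Suppose that the light cores have total measure at least $1/4$. Collecting them greedily gives at least $4k$ disjoint groups, each of measure between $1/(32k)$ and $1/(16k)$. Let $g_i$ be the sum of the functions $\theta_S$ in group $i$. Since these functions are non-negative and have disjoint supports, $\sum_i\mathcal E(g_i)\le1/36$. Thus at least $2k\ge k+1$ of the $g_i$ have $\mathcal E(g_i)\le1/(72k)$. An edge meets at most two supports, so every non-zero combination $f=\sum\alpha_ig_i$ of these satisfies

$$\mathcal E(f)\le\frac{2}{72k}\sum\alpha_i^2<\frac1{32k}\sum\alpha_i^2\le\mu(f^2).$$

This contradicts (4).

The heavy cores therefore have total measure at least $1/4$. Draw $s$ from $\mu$ conditioned on their union, draw $t$ from $\mu$ conditioned on the core containing $s$, and join them by a shortest path. This path satisfies (6) and has length at most $\Delta$.

The distributions satisfying (6) form a non-empty compact convex set. Choose one that minimizes $Y=\sum_ey_e^2/a_e$, and assume $Y>0$. The lengths $\ell_e=y_e/(a_e\sqrt Y)$ satisfy $\sum_ea_e\ell_e^2=1$. By first order optimality, the loads $y'$ of any distribution in the set satisfy $\sum_ey_e'\ell_e\ge\sqrt Y$. The left hand side is the expected length of the path, so $\sqrt Y\le\Delta$. ∎

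**Lemma 3:** Two independent copies of a random path satisfying (6) share a node with probability $p=\Omega(1/k)$.

*Proof:* Let $K=128k$. Draw nodes $s_1,\dots,s_N,t_1,\dots,t_N$ independently from $\mu$, and form a bipartite graph $H$ on these $2N$ samples. Given the samples, treat the pairs $(i,j)$ independently. If $s_i=u$ and $t_j=v$, include the edge $ij$ with probability

$$\frac{\Pr[s=u,\ t=v]}{K\mu(u)\mu(v)}\le1,$$

and assign to it a path drawn from the law of $\gamma$ given these endpoints.

Each edge is present with probability $1/K$, and if it is present its path has the law of $\gamma$. Two edges of $H$ with no common end are independent. Call two such edges a conflict if their paths share a node. The expected number of edges is $N^2/K$, and the expected number of conflicts is at most $N^4p/(2K^2)$. Delete one edge from each conflict to obtain a graph $H'$.

We claim that $H'$ has at most $\Lambda N$ edges, for an integer $\Lambda$ depending only on $h$. By Mader's theorem [14], a graph of sufficiently large average degree contains a subdivision of $K_{h^2}$. It then contains a subdivision of $K_h$ in which every edge has become a chain of at least three edges. (Subdivisions are used in a similar way in [11].) Suppose that $H'$ contains one.

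For a branch vertex $i$, let $B_i$ be the union of the paths assigned to the $h-1$ edges of the subdivision at $i$. For two branch vertices $i,j$, let $B_{ij}$ be the union of the paths assigned to the inner edges of their chain. All these sets are connected, and $B_{ij}$ meets $B_i$ and $B_j$. Since $H'$ has no conflicts, there are no other intersections among them. This gives a $K_h$ minor in the original graph, which proves the claim.

Taking expectations gives

$$N^2/K\le\Lambda N+N^4p/(2K^2).$$

With $N=2\Lambda K$ we obtain $p\ge1/(4\Lambda^2K)$. ∎

We now look for the well-connected node among the points where two paths meet.

**Lemma 4:** There is a node $v$ with $(Q^{-1})_{vv}\le c_0k\log n$, where $c_0$ depends only on $h$.

*Proof:* Let $\gamma,\gamma'$ be independent copies of the path in Lemma 2. Let $\nu(u)$ be the probability that they meet and that $u$ is the first node of $\gamma$ on $\gamma'$. By Lemma 3, $\nu(V)=\Omega(1/k)$.

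We first bound functions with a given support, by the product argument of Gagliardo and Nirenberg for the Sobolev inequality in the plane. Let $f$ vanish outside a set $S$, and put

$$w(S)=16\mu(S)+\sum_{e\text{ meets }S}y_e^2/a_e.$$

At a common node of the two paths, $f^2$ is at most $\max_\gamma|f|\cdot\max_{\gamma'}|f|$. Moreover $\max_\gamma|f|\le|f(s)|+\sum_{e\in\gamma}|\nabla_ef|$. Independence, (6) and the Cauchy–Schwarz inequality give

$$\nu(f^2)\le\Big(4\sum_u\mu(u)|f(u)|+\sum_ey_e|\nabla_ef|\Big)^2\le w(S)\,Q(f).\tag{7}$$

Over any partition of $V$ we have $\sum_Sw(S)\le w_0:=16+72\beta$.

Next let $\kappa_1\ge\kappa_2\ge\dots$ be the positive eigenvalues of $Q^{-1}\mathrm{diag}(\nu)$. Choose corresponding eigenvectors $f_j$ that are orthonormal with respect to $\nu$, so that $Q(f_j)=1/\kappa_j$. We bound $\kappa_r$ using the localization method of [12].

Let $F=(f_1,\dots,f_r)$. Let $\bar F=F/\|F\|$, taking any unit vector where $F=0$. Give the edge $e=uv$ the length $\ell_e=\|\bar F(u)-\bar F(v)\|$. Then

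$$\|F(u)-F(v)\|^2=(\|F(u)\|-\|F(v)\|)^2+\|F(u)\|\,\|F(v)\|\,\ell_e^2.\tag{8}$$

Apply Lemma 1 with $\Delta=1$ and $\omega=\nu\|F\|^2$, which has total mass $r$. Put $\psi_S=\theta_S\|F\|$. Then

$$\sum_S\nu(\psi_S^2)\ge r/2.\tag{9}$$

If $u,v\in S$, then $\|\bar F(u)-\bar F(v)\|\le1$ and so $\bar F(u)^T\bar F(v)\ge1/2$. Fixing $v\in S$ and using orthonormality, we get

$$\nu(\psi_S^2)\le4\sum_u\nu(u)\big(F(u)^T\bar F(v)\big)^2=4.\tag{10}$$

For an edge $e=uv$ with $\|F(u)\|\le\|F(v)\|$ we have

$$\nabla_e\psi_S=\|F(u)\|\,\nabla_e\theta_S+\theta_S(v)\big(\|F(u)\|-\|F(v)\|\big).$$

By (5) and (8), $\sum_S(\nabla_e\psi_S)^2\le2\beta\|F(u)-F(v)\|^2$. Since also $\sum_S\psi_S^2\le\|F\|^2$,

$$\sum_SQ(\psi_S)\le2\beta\sum_{j\le r}Q(f_j)\le2\beta r/\kappa_r.\tag{11}$$

The geometric mean of (7) and (10) is $\nu(\psi_S^2)\le2\sqrt{w(S)Q(\psi_S)}$. Summing over $S$ and using (9) and (11) gives

$$r/2\le2\sqrt{2\beta w_0r/\kappa_r},$$

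that is, $\kappa_r\le32\beta w_0/r$. Consequently

$$\sum_v\nu(v)(Q^{-1})_{vv}=\sum_r\kappa_r=O(\log n).$$

Dividing by $\nu(V)=\Omega(1/k)$ completes the proof. ∎

Since the weights in Lemma 4 are arbitrary, we may rescale by any positive vector. This gives the form in which the lemma will be used.

**Corollary 1:** Let $A$ be admissible, of order at most $n$, with a connected graph and at most $k$ negative eigenvalues. Let $P\succeq0$ be diagonal, and let $\varphi$ be a positive vector with $(A+P)\varphi=0$ and $\varphi^TP\varphi=1$. Then $A+2P\succ0$, and its inverse $G$ satisfies

$$G_{vv}\le c_0k\log n\cdot\varphi_v^2\quad\text{for some }v.$$

*Proof:* Put $a_{uv}=-A_{uv}\varphi_u\varphi_v$, $\mu(u)=P_{uu}\varphi_u^2$ and $\Phi=\mathrm{diag}(\varphi)$. The matrix $\Phi(A+P)\Phi$ has zero row sums, so it is the matrix of $\mathcal E$. Hence $\Phi A\Phi$ is the matrix of the form in (4), and $Q=\Phi(A+2P)\Phi$. Now apply Lemma 4. ∎

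## III. From Linear Constraints to Hard Constraints

We will make $A$ positive definite by adding a diagonal matrix, and then replace this matrix by a few pins. The second step is a one-sided version of the barrier argument in [2]. We use the following standard identity. If $G$ is the inverse of a positive definite matrix and $v$ is pinned, then the new inverse, padded with zeros, is

$$G-Ge_ve_v^TG/G_{vv}.\tag{12}$$

**Lemma 5:** Let $B\succ0$, let $E\succeq0$ be diagonal, and let $\mathrm{tr}(B^{-1}E)\le\tau$ with $\tau>0$. Then $(B-E)_X\succ0$ for some $X$ with $|X|\le\lceil2\tau\rceil$.

*Proof:* Let $\delta=1/(2\tau)$. We show by induction on $i$ that there is a set $X$ with $|X|\le i$ such that

$$Y=(B-i\delta E)_X\succ0\quad\text{and}\quad\mathrm{tr}(Y^{-1}E_X)\le\tau.$$

Taking $i=\lceil2\tau\rceil$ then proves the lemma. For $i=0$ the empty set will do.

Given $X$, let $K=E_X^{1/2}Y^{-1}E_X^{1/2}$. Its eigenvalues are at most $\tau$, so $Y'=Y-\delta E_X\succeq Y/2\succ0$. The corresponding matrix for $Y'$ is $K'=K(I-\delta K)^{-1}$. It satisfies

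$$\mathrm{tr}K'\le2\tau,\qquad\mathrm{tr}K'-\mathrm{tr}K\le\delta\,\mathrm{tr}K'^2.$$

If $K'=0$, no pin is needed. Otherwise some $v$ with $K'_{vv}>0$ has

$$\frac{(K'^2)_{vv}}{K'_{vv}}\ge\frac{\mathrm{tr}K'^2}{\mathrm{tr}K'}\ge\delta\,\mathrm{tr}K'^2.$$

By (12), pinning $v$ lowers $\mathrm{tr}K'$ by the left hand side. The trace is then at most $\mathrm{tr}K\le\tau$. ∎

**Theorem 1:** If an admissible $n\times n$ matrix $A$ has $k$ negative eigenvalues, then $A_X\succeq0$ for some set $X$ with $|X|=O(k\log n)$.

*Proof:* The connected components can be treated separately, and those without negative eigenvalues need no pins. We may therefore assume that the graph is connected and that $k\ge1$.

Fix $0<\eta<-\lambda_1(A)$ and consider the problem

$$\min_P\ \det(A+2P)\quad\text{s.t.}\quad P\text{ diagonal},\quad P\succeq\eta I,\quad A+P\succeq0.\tag{13}$$

On the feasible set $A+2P\succeq P$, so $\det(A+2P)\ge\det P$. The sublevel sets are therefore compact, and a minimizer $P$ exists.

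By the choice of $\eta$, some $P_{uu}$ exceeds $\eta$. Lowering this entry lowers the determinant, so $A+P$ must be singular. By the Perron–Frobenius theorem its zero eigenvalue is simple and has a positive eigenvector $\varphi$. Normalize it so that $\varphi^TP\varphi=1$. Let $G=(A+2P)^{-1}$, and let $v$ be the node given by Corollary 1.

We claim that

$$G_{uu}/\varphi_u^2\le G_{vv}/\varphi_v^2\quad\text{whenever }P_{uu}>\eta.\tag{14}$$

If not, choose $\alpha>1$ with $\alpha G_{vv}/\varphi_v^2<G_{uu}/\varphi_u^2$. Lower $P_{uu}$ by $t/\varphi_u^2$ and raise $P_{vv}$ by $\alpha t/\varphi_v^2$. At $t=0$,

$$\frac{d}{dt}\lambda_1(A+P)=\frac{\alpha-1}{\|\varphi\|^2}>0,\qquad\frac{d}{dt}\ln\det(A+2P)=2\Big(\frac{\alpha G_{vv}}{\varphi_v^2}-\frac{G_{uu}}{\varphi_u^2}\Big)<0.$$

A small $t>0$ thus gives a better feasible point of (13), which is impossible.

Put $E=2(P-\eta I)$. By (14) and Corollary 1,

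$$\mathrm{tr}(GE)\le2c_0k\log n\sum_uP_{uu}\varphi_u^2=2c_0k\log n.$$

Lemma 5 with $B=A+2P$ gives a set $X$ with $|X|\le\lceil4c_0k\log n\rceil$ and $A_X+2\eta I\succ0$. There are only finitely many sets, so one of them works for arbitrarily small $\eta$. For this set $A_X\succeq0$. ∎

A form that is non-negative on a subspace of codimension $k$ has at most $k$ negative eigenvalues. In terms of constraints, the theorem therefore reads as follows.

**Corollary 2:** Let $A$ be admissible and let $C$ be any matrix with $k$ rows. If $z^TAz\ge0$ whenever $Cz=0$, then there are $O(k\log n)$ pixels such that $z^TAz\ge0$ whenever $z$ vanishes on them.

### A. Tightness

Let $L$ be the Laplacian of the unweighted $s\times s$ grid, with $s$ large. Since $\lambda_2(L)=4\sin^2(\pi/(2s))\ge4/s^2$, the matrix $A=L-(4/s^2)I$ has exactly one negative eigenvalue. For a non-empty $X$ with $|X|\le\ln s$, consider

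$$f(u)=\min\Big\{1,\ \min_{x\in X}\frac{\ln(1+\|u-x\|_\infty)}{\ln(1+\sqrt s)}\Big\}.$$

This function vanishes on $X$ and equals one on at least half of the grid.

Around each $x\in X$ there are $O(j)$ edges at distance $j\le\sqrt s+1$, and the term belonging to $x$ changes by $O(1/(j\ln s))$ along each of them. Hence $f^TLf=O(|X|/\ln s)$, and

$$f^TAf\le O(|X|/\ln s)-2.$$

Thus $A_X\succeq0$ requires $|X|=\Omega(\log s)$. Taking $k$ disjoint grids gives the lower bound $\Omega(k\log(n/k))$, which matches Theorem 1 for $k\le\sqrt n$.

Some assumption on the graph is also necessary. Let $L$ be the Laplacian of a 3-regular expander with $\lambda_2(L)\ge c>0$. Then $L-cI$ has one negative eigenvalue. Testing with the indicator of the unpinned nodes shows that $3|X|\ge c(n-|X|)$ is needed.

## IV. Finding the Pinned Pixels

Problem (13) is not convex. In this section we instead choose the pins greedily, at the price of a larger set and an error $\varepsilon$. Only positive definite systems have to be solved. The following lemma is a case of the results in [1], and we recall the short argument.

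**Lemma 6:** Let $B$ be admissible with $\tau I\preceq B\preceq\tau^{-1}I$. Given $f$ and $0<\eta<1/2$, a vector $x$ with $\|x-B^{-1}f\|\le\eta\|f\|$ can be found with probability $1-\eta$ in $n\log^{O(1)}(n/(\tau\eta))$ operations.

*Proof:* Symmetric diagonally dominant systems with $O(n)$ non-zero entries can be solved to relative error $\eta$ in the energy norm in $n\log^{O(1)}(n/\eta)$ operations [20].

Suppose that we know a positive vector $u$ with $(B+tI)u\ge0$. For $t=n/\tau$ we can take $u=1$. Then $\mathrm{diag}(u)(B+tI)\mathrm{diag}(u)$ is diagonally dominant, so we can solve systems in $B+tI$. This matrix preconditions $B+(t/2)I$ with condition number at most 2.

Solve $(B+(t/2)I)u'=1$ with a residual of norm at most $1/2$. The inverse of this matrix is entrywise non-negative, so $u'$ is positive and can take the place of $u$ for $t/2$. After $O(\log(n/\tau))$ halvings we have $t\le\tau$, and $B+tI$ preconditions $B$ in the same way. ∎

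Let $q$ be the smallest odd integer with $2^q\ge n$, and let $T$ be a sufficiently large constant times $k^2\log^2n$.

---

**Algorithm 4.1**
**Greedy Pinning**

Begin with $X=\emptyset$, $\sigma=-2$ and $\tau=1$. Repeat the following round until $8\tau\le\varepsilon$ or 16 consecutive rounds have succeeded.

1. Do $T$ times: with $G=(A_X-\sigma I)^{-1}$, pin a pixel $v$ whose score $(G^{q+1})_{vv}/G_{vv}$ is within a constant factor of the largest score.
2. Apply a test that succeeds if $\lambda_1(A_X)\ge\sigma+2\tau$ and fails if $\lambda_1(A_X)<\sigma+3\tau/2$.
3. On success, increase $\sigma$ by $\tau/2$. On failure, halve $\tau$.

If every pixel becomes pinned, stop with $\sigma=1$.

---

**Lemma 7:** Suppose that a round starts with $A_X\succeq(\sigma+\tau)I$ and $\lambda_{k+1}(A)\ge\sigma+4\tau$. Then $A_X\succeq(\sigma+2\tau)I$ after step 1.

*Proof:* Pinning never lowers $g=\lambda_1(A_X)-\sigma$. Suppose that $g<2\tau$ throughout step 1.

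The largest eigenvalue of $G$ is $1/g$. By interlacing, all but $k$ of its eigenvalues are at most $1/(4\tau)\le1/(2g)$. Hence

$$\mathrm{tr}\,G^q\le(k+1)g^{-q}.\tag{15}$$

Take a connected component of $A_X$ on which the smallest eigenvalue is attained, and let $u$ be its positive unit eigenvector. On this component the matrix $A_X-(\sigma+2g)I$ has at most $k$ negative eigenvalues. Corollary 1, applied to this matrix with $P=gI$ and $\varphi=u/\sqrt g$, gives a pixel with $G_{vv}\le c_0k\log n\cdot u_v^2/g$.

Since $(G^{q+1})_{vv}\ge g^{-q-1}u_v^2$, the score of this pixel is at least $g^{-q}/(c_0k\log n)$. By (15), the chosen pixel therefore has score $\Omega(\mathrm{tr}\,G^q/(k^2\log n))$.

By (12), pinning a pixel $v$ replaces $G$ by $G^{1/2}\Pi G^{1/2}$, where $\Pi$ is the projection onto the orthogonal complement of $G^{1/2}e_v$. This matrix has the same eigenvalues as $\Pi G\Pi$. Jensen's inequality, applied to each eigenvector of $\Pi G\Pi$ in the range of $\Pi$, gives

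$$\mathrm{tr}(\Pi G\Pi)^q\le\mathrm{tr}(\Pi G^q)=\mathrm{tr}\,G^q-(G^{q+1})_{vv}/G_{vv}.$$

Each pin thus multiplies $\mathrm{tr}\,G^q$ by at most $1-\Omega(1/(k^2\log n))$. This trace starts at no more than $n\tau^{-q}$ and stays above $(2\tau)^{-q}$. The ratio of these bounds is $n2^q\le4n^2$, so there can be only $O(k^2\log^2n)$ such pins. This contradicts the choice of $T$. ∎

**Theorem 2:** Let $A$ be admissible with $\|A\|\le1$, and let $1\le k<n$. With probability $1-\varepsilon$ and in $\tilde O(nk^2)$ operations, Algorithm 4.1 finds a set $X$ and a number $\sigma\in[-2,1]$ with

$$|X|=O(k^2\log^2n\,\log(1/\varepsilon)),\qquad A_X\succeq\sigma I,\qquad\sigma\ge\lambda_{k+1}(A)-\varepsilon.\tag{16}$$

*Proof:* The algorithm maintains

$$A_X\succeq(\sigma+\tau)I\quad\text{and}\quad\lambda_{k+1}(A)\le\sigma+8\tau.$$

Both hold at the start, and a success preserves them. After a failure, Lemma 7 shows that $\lambda_{k+1}(A)<\sigma+4\tau$, so halving $\tau$ preserves them too.

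Sixteen consecutive successes increase $\sigma$ by $8\tau$, after which $\sigma\ge\lambda_{k+1}(A)$. Thus either stopping rule gives the last two inequalities in (16). There are $O(\log(1/\varepsilon))$ rounds, which gives the bound on $|X|$.

It remains to carry out steps 1 and 2. The test only requires $\|G\|$ to within ten percent, which $O(\log(n/\varepsilon))$ power iterations from a random start provide.

For the scores we use random projections, as in [19]. For a symmetric matrix $F$ and a standard Gaussian vector $\xi$, the entry $(F\xi)_v$ is Gaussian with variance $(F^2)_{vv}$. Hence $O(\log(n/\varepsilon))$ products $F\xi$ determine all diagonal entries of $F^2$ within a factor 2, except with probability $(\varepsilon/n)^{c}$ for any chosen constant $c$.

For the numerators we take $F=G^{(q+1)/2}$. For the denominators we take

$$F=\sum_t\sqrt t\,(A_X-\sigma I+tI)^{-1},$$

summed over the powers of two $t\in[\tau,4]$. The eigenvalues $x$ of $A_X-\sigma I$ lie in $[\tau,3]$, where $\sum_t\sqrt t/(x+t)$ is within a constant factor of $x^{-1/2}$. So $(F^2)_{vv}$ is within a constant factor of $G_{vv}$.

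Each product needs $O(\log(n/\varepsilon))$ applications of Lemma 6. All the estimated quantities lie between $3^{-q-1}$ and $\tau^{-q-1}$, so solves of accuracy $(\varepsilon/n)^{O(q)}$ suffice. Each pin therefore costs $\tilde O(n)$ operations. ∎

## V. Efficient Optimization

### A. Reduction to a Small Subspace

We first treat a quadratic objective on a sphere,

$$\min_x\ x^T(A+R)x+2c^Tx\quad\text{s.t.}\quad\|x\|=1,\quad Cx=b.\tag{17}$$

Once the pins have been chosen, the remaining entries of the solution satisfy a positive definite system whose right hand side lies in a small known subspace. The solution can then be sought in a small subspace as well, in the spirit of substructuring methods [3]. We avoid the so-called hard case of the trust region problem by a random perturbation, as in [5].

**Theorem 3:** Let $A$ be admissible and $m\ge1$. Let $R$ be symmetric of rank at most $m$, given in factored form, and let $C$ have at most $m$ rows. Assume that $\|A\|,\|R\|,\|c\|\le1$ and that (17) is feasible. Then a feasible point whose value is within $\varepsilon$ of the minimum can be found with probability $1-\varepsilon$ in $\tilde O(nm^4)$ operations.

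*Proof:* A dense problem on a sphere in $r$ dimensions can be solved to accuracy $\varepsilon$ in $\tilde O(r^3)$ operations [21]. We may therefore assume that $n>2m$.

Let $\delta=\varepsilon/100$, and let $x_0$ be the minimum norm solution of $Cx=b$. The feasible points are $x_0+w$ with $Cw=0$ and $\|w\|=\rho$, where $\rho^2=1-\|x_0\|^2$. The objective is 6-Lipschitz on the unit ball. If $\rho\le\delta$, any feasible point will do, so assume that $\rho>\delta$.

*The multiplier.* Replace $c$ by $\tilde c=c+\delta^2n^{-1/2}\xi$, with $\xi$ standard Gaussian. Except with probability $\delta^2$ we have $\|\tilde c-c\|\le\delta$. A minimizer $x^*=x_0+w$ of the perturbed problem is then within $4\delta$ of optimal for (17).

By the optimality conditions for a quadratic function on a sphere [15], there is a $\lambda$ such that

$$(A+R-\lambda I)x^*+\tilde c\in\mathrm{range}(C^T),\qquad\lambda\le\lambda^\circ.\tag{18}$$

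Here $\lambda^\circ$ is the smallest eigenvalue of the form $A+R$ restricted to the nullspace of $C$. The span of the first $2m+1$ eigenvectors of $A$ contains a non-zero vector annihilated by both $C$ and $R$. Hence $\lambda^\circ\le\lambda_{2m+1}(A)$.

Let $u$ be a unit eigenvector for $\lambda^\circ$, chosen independently of $\xi$. Multiplying (18) by $u^T$ gives

$$(\lambda^\circ-\lambda)\,u^Tw=-u^T\big((A+R)x_0+\tilde c\big).$$

The right hand side is Gaussian with standard deviation $\delta^2n^{-1/2}$. Except with probability $\delta$, its absolute value is at least $2\eta$, where $\eta=\delta^3/(2\sqrt n)$. Since $|u^Tw|\le1$, we get $\lambda\le\lambda^\circ-2\eta$. Multiplying (18) by $w^T$ gives $\lambda\rho^2\ge-4\rho$. Altogether,

$$-4/\delta\le\lambda\le\lambda_{2m+1}(A)-2\eta.\tag{19}$$

*The subspace.* Apply Theorem 2 with $k=2m$ and accuracy $\eta$. By (16) and (19), the unknown number $t=\sigma-\lambda$ lies in $[\eta,5/\delta]$.

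Let $U$ be the set of unpinned pixels. Let $\mathcal B$ be spanned by the restrictions to $U$ of $\tilde c$, of the columns of $A$ indexed by $X$, and of the ranges of $R$ and $C^T$. Its dimension is at most $|X|+2m+1$. The rows of (18) indexed by $U$ say that

$$x_U^*=(A_X-\sigma I+tI)^{-1}f\quad\text{for some }f\in\mathcal B,\quad\|f\|\le5/\delta.\tag{20}$$

For each power of two $s\in[\eta,10/\delta]$, let $S_s=s(A_X-\sigma I+sI)^{-1}$, which has norm at most one. For the $s$ with $s/2<t\le s$ we have

$$(A_X-\sigma I+tI)^{-1}=\frac1s\sum_{i\ge1}(1-t/s)^{i-1}S_s^i,\tag{21}$$

and the $i$-th term has norm at most $2^{1-i}/\eta$.

Choose an orthonormal basis $f_1,f_2,\dots$ of $\mathcal B$. Using Lemma 6, compute the vectors $S_s^if_j$, for all $s$, all $j$ and $i=O(\log(n/\varepsilon))$, to accuracy $(\varepsilon/n)^{O(1)}$. Let $\mathcal K$ be the span of these vectors padded with zeros, the unit vectors $e_v$ with $v\in X$, and the rows of $C$. Its dimension is $r=\tilde O(m^2)$.

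The coefficients in (20) and (21) are bounded by a polynomial in $n/\varepsilon$. With suitable constants, $x^*$ therefore lies within distance $\delta/2$ of $\mathcal K$.

*The small problem.* Since $\mathcal K$ contains the range of $C^T$, it contains $x_0$ and is invariant under the projection onto the nullspace of $C$. So it contains a vector of this nullspace within $\delta/2$ of $w$. Rescaling that vector to length $\rho$ and adding $x_0$ gives a feasible point of $\mathcal K$ within $\delta$ of $x^*$. Its value in (17) is within $10\delta$ of the minimum.

It thus suffices to solve (17) on $\mathcal K$ to accuracy $\delta$. Forming this problem in an orthonormal basis takes $O(nr^2)$ operations, and solving it takes $\tilde O(r^3)$. Since $r\le n$, the total is $\tilde O(nm^4)$. ∎

### B. Constrained Normalized Cuts

We now return to (2). Let $\zeta\in(0,1]$ be a known lower bound for the denominator of (1) on the feasible set. This denominator equals $\min_t\sum_id_i(z_i-t)^2$. Hence, if two pixels $i$ and $j$ have different hard labels, we can take $\zeta=\min(d_i,d_j)$.

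**Corollary 3:** Suppose that the graph of $W$ has no $K_h$ minor, that (2) is feasible, and that such a $\zeta$ is given. Then a feasible $z$ whose value is within $\varepsilon$ of the minimum of (2) can be found with probability $1-\varepsilon$ in

$$n(m+1)^4\log^{O(1)}\big(n/(\varepsilon\zeta)\big)$$

operations.

*Proof:* For $\alpha\in[0,2]$, the numerator of (1) minus $\alpha$ times its denominator is

$$g_\alpha(z)=z^T\big((1-\alpha)D-W\big)z+\alpha(d^Tz)^2/1^Td.$$

Substitute the hard labels, scale the free variables to the unit sphere, and divide by $4n$. Minimizing $g_\alpha$ then becomes a problem of the form (17), with $R$ of rank at most one. By Theorem 3 we can find a feasible $z$ that minimizes $g_\alpha$ to within $\varepsilon\zeta/2$.

If $g_\alpha(z)\le\varepsilon\zeta/2$, then $N_{cut}(z)\le\alpha+\varepsilon/2$. This always happens for $\alpha=2$. Otherwise $g_\alpha$ is positive on the feasible set, and the minimum of (2) exceeds $\alpha$. Bisection on $\alpha$, down to an interval of length $\varepsilon/2$, gives the result after $O(\log(1/\varepsilon))$ steps. ∎

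### C. Eigenvalues and Indefinite Systems

Without constraints the denominator of (1) vanishes at the constant vectors, and the relaxation is the eigenvalue problem of [18]. Both its two-class and its multi-class form are covered by part (i) below, with $A=\frac12D^{-1/2}(D-W)D^{-1/2}$.

**Corollary 4:** Let $A$ be admissible with $\|A\|\le1$, and let $1\le k<n$. Each of the following can be done with probability $1-\varepsilon$.

(i) Orthonormal vectors $x_1,\dots,x_k$ with $|x_j^TAx_j-\lambda_j(A)|\le\varepsilon$ can be found in $\tilde O(nk^5)$ operations.

(ii) If $A$ has at most $k$ negative eigenvalues and $\|A^{-1}\|\le1/\varepsilon$, then for any $f$ a vector $x$ with $\|Ax-f\|\le\varepsilon\|f\|$ can be found in $\tilde O(nk^4)$ operations.

*Proof:* (i) Use Theorem 3 to minimize $x^TAx$, to within $\varepsilon/k$, over the unit vectors orthogonal to $x_1,\dots,x_{j-1}$. By the Courant–Fischer theorem, $x_j^TAx_j\le\lambda_j+\varepsilon/k$. Together with Ky Fan's inequality $\sum_{i\le j}x_i^TAx_i\ge\sum_{i\le j}\lambda_i$, this gives $x_j^TAx_j\ge\lambda_j-\varepsilon$.

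(ii) Here $\lambda_{k+1}(A)\ge\varepsilon$, so Theorem 2 with accuracy $\varepsilon/2$ gives $A_X\succeq(\varepsilon/2)I$. Let $\mathcal B$ be spanned by the unpinned parts of $f$ and of the columns of $A$ indexed by $X$. The unpinned part of $A^{-1}f$ equals $A_X^{-1}f'$ for some $f'\in\mathcal B$ with $\|f'\|\le\|f\|/\varepsilon$.

Apply $A_X^{-1}$ to an orthonormal basis of $\mathcal B$, using Lemma 6 with accuracy $\varepsilon^2/n$. The resulting vectors and the $e_v$, $v\in X$, span a space of dimension $\tilde O(k^2)$ that comes within $\varepsilon\|f\|$ of $A^{-1}f$. Minimizing $\|Ax-f\|$ over this space gives the result. ∎

## VI. Conclusions

We have shown that on graphs excluding a fixed minor, $O(k\log n)$ hard constraints remove all the negative curvature that $k$ arbitrary linear constraints can remove, and that the logarithm is necessary already on the pixel grid. For a fixed number of general constraints and any number of hard labels covering both classes, the Normalized Cut relaxation on such graphs can consequently be solved to high accuracy in nearly linear time. No eigenvalue gap is required.

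The guarantees are asymptotic and count arithmetic operations. We have not tested the algorithm on images or analyzed it in floating point. The greedy method uses a number of pins that is quadratic in $k$, and matching Theorem 1 algorithmically would lower the dependence on the number of constraints.

Finally, the excluded minor enters the bound on the number of pins only through Lemmas 1 and 3. It would be useful to know which affinities on wider pixel neighborhoods allow a similar bound.
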